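# A nearly tight trade-off between constraints and integer variables for the Synchronous Management of Energy Production and Consumption with bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract** A hydrogen vehicle visiting $M$ stations in a fixed order has to be refueled by a micro-plant whose production is planned over $N$ periods. The Mixed Integer Linear Program of Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint synchronizes the two processes with $\Theta(NM)$ inequalities and as many binary variables. We study how far these two numbers can be lowered together, for rational formulations that do not depend on the costs and are exact for all positive costs. For large $M$ and $N\ge 4M$, we construct physical data bounded by 22 for which every such formulation with $k$ general integer variables has $\Omega\big(NM/((1+k\log N)\log^8M)\big)$ inequalities. Conversely, for bounded physical data and $k\le M\le N$, we give a formulation with at most $k$ binary variables and $O\big(NM/(1+k/\log N)\big)$ inequalities. In the common range, the worst-case size is thus $NM/(k+1)$ up to polylogarithmic factors.

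**Keywords:** Mixed Integer Linear Program, Synchronization, Extended formulation, Lower bound, Non-crossing matching.

## 1 Introduction

When hydrogen is produced locally and stored in small quantities, its production and its consumption have to be scheduled together. The Synchronous Management of Energy Production and Consumption problem ($SMEPC$) isolates this difficulty, with one micro-plant working over $N$ periods and one vehicle following a fixed tour through $M$ stations.

Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint treated it by dynamic programming on a two-dimensional time space [3], by a pipe-line decomposition [4], and by a mixed integer program $MILP_{SMEPC}$ [2]. This program has a binary variable and a linking constraint for each pair made of a period and a station, although the two processes themselves have lengths $N$ and $M$. One may ask whether the product $NM$ comes from the model or from the problem.

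Lower bounds for mixed integer formulations were obtained by Hildebrand, Weismantel and Zenklusen [10], by Cevallos, Weltge and Zenklusen [6], and by Schade, Sinha and Weltge [16]. They concern problems without any compact linear program. The general method of [6] removes $k$ integer variables at a price at least exponential in $k$. For a problem that has a linear program of polynomial size, it therefore gives no information beyond logarithmic values of $k$.

Without integer variables, nearly optimal bounds are known for some problems of small treewidth [7], for some polytopes of small dimension [12] and for spanning trees [20]. Quadratic bounds are also known for sequence alignment [1, 5], but they concern running time and rest on the Strong Exponential Time Hypothesis.

This paper treats sites whose travel times, consumptions, rates, capacities and period length are bounded by a constant. It considers all rational formulations whose constraints do not depend on the costs and which are exact for all positive costs. For large $M$, $N\ge4M$ and $0\le k\le M$, the worst-case number $s$ of inequalities needed with at most $k$ integer variables satisfies

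$$\Omega\!\left(\frac{NM}{(1+k\log N)\log^8M}\right)\ \le\ s\ \le\ O\!\left(\frac{NM}{1+k/\log N}\right),$$

as soon as the bound on the data is at least 22. The lower bound needs no complexity assumption, and allows arbitrary additional variables and unbounded integer variables. In particular, an exact linear program must in the worst case be almost as large as the two-dimensional time space. With $M$ binary variables, $O(N\log N)$ inequalities are enough.

Section 2 recalls the problem and defines formulations. Section 3 proves the upper bound. Section 4 builds the hard instances, and Section 5 studies their structure and proves the lower bound. Section 6 discusses the scope of the results.

## 2 Problem description, definitions and notations

### 2.1 *The model*

We use the model of [2]. The vehicle visits stations $0,1,\dots,M+1$, where $0$ and $M+1$ denote the depot. The move from $j$ to $j+1$ is called *leg* $j$. If it is direct, it takes time $t_j$ and energy $e_j$. Otherwise, the vehicle reaches the plant with time $d_j$ and energy $\epsilon_j$, possibly waits there, refuels, and reaches $j+1$ with time $d^*_{j+1}$ and energy $\epsilon^*_{j+1}$. These data are positive integers satisfying the triangle inequality.

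Time is divided into periods $0,\dots,N-1$ of length $p$. The plant produces $R_i$ units in period $i$ if it is active ($z_i=1$), and nothing otherwise ($z_i=0$). All data are integers. A *schedule* obeys the following rules.

- A refueling transfers an integer quantity and occupies one whole period, in which the plant is inactive.
- The loads of the two tanks stay in $[0,C^{\mathrm{MP}}]$ and $[0,C^{\mathrm{Veh}}]$.
- The plant starts inactive with load $H_0$ and ends with at least $H_0$.
- The vehicle leaves at time 0 with load $E_0$, and returns at a time $T\le Np$ with at least $E_0$. At each station $j\le M$ its load is at least $\epsilon_j$.

The above data form a *site*. A site is *feasible* if it has a schedule. It is *$\Delta$-bounded* if its travel times, consumptions, rates, capacities and period length are at most $\Delta$. Logarithms are in base 2, and $[n]=\{1,\dots,n\}$.

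### 2.2 *The objective and the formulations*

Let $Y$ be the number of activations of the plant. The objective is to minimize

$$Cost^F\cdot Y+\sum_{i=0}^{N-1}Cost^V_i\cdot z_i+\alpha\cdot T.\tag{1}$$

Consider a rational system of linear equations and inequalities whose variables include $Y,z,T$, and in which $k$ variables are required to be integer. A *solution* always respects these integrality requirements. The system is a *formulation* of a feasible site if, for all positive integer costs, the minimum of (1) over its solutions is attained and equals the minimum over the schedules.

The *size* of a formulation is its number of inequalities, bounds on variables included. Equations and continuous variables are not counted, and the system may depend on the site in any way.

Let
$$\mathcal D=\operatorname{conv}\{(Y,z,T)\text{ of the schedules}\}+\mathbb R_+^{N+2}.$$

**Lemma 2.1.** A system is a formulation if and only if all its solutions project into $\mathcal D$ and every vertex of $\mathcal D$ is the projection of a solution.

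*Proof.* The set $\mathcal D$ is a rational polyhedron with recession cone $\mathbb R_+^{N+2}$. By scaling and continuity, a point lies in $\mathcal D$ exactly when its cost is at least the optimum for every positive integer cost vector. Each such vector is minimized over $\mathcal D$ at a vertex, and each vertex is the only minimizer of one of them. Both implications follow. □

## 3 Mixed Integer Linear Programming formulations with few integer variables

In this section the site is feasible and $\Delta$-bounded, and $2\le M\le N$. Implied constants depend only on $\Delta$.

### 3.1 States and transitions

We start from a dynamic program in the spirit of [3]. The *state* at the beginning of a period is a pair $(j,\eta)$ with $\eta=(V,\zeta,\theta,W)$, where:

- $j\le M$ is the leg of the next refueling, and $j=M+1$ means that no refueling remains;
- $V$ is the load of the plant, and $\zeta$ is its activity in the preceding period;
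- $\theta$ is the time left before the vehicle reaches its next destination (the plant, or the depot if $j=M+1$), and $W$ is its load on arrival.

A *transition* describes one period. It has a label $\lambda=(R,y,z,\tau)$, where $R\in\{0,\dots,\Delta\}$ is a rate, and it is of one of two kinds.

- *Without refueling.* An activity $z\in\{0,1\}$ is chosen with $V+Rz\le C^{\mathrm{MP}}$, and $y=z(1-\zeta)$. The new state is $(j,V+Rz,z,\max(\theta-p,0),W)$. We set $\tau=p$ if $j\le M$, and $\tau=\min(\theta,p)$ otherwise.
- *With refueling*, when $j\le M$ and $\theta=0$. Here $y=z=0$ and $\tau=p$. A feasible quantity is transferred, and a next index $j'>j$ is chosen whose trip respects the load rules. These choices determine the new state.

Initial states describe the first trip to the plant, with $V=H_0$ and $\zeta=0$. Final states have $j=M+1$, $\theta=0$, $V\ge H_0$ and $W\ge E_0$. A *run* is a sequence of $N$ transitions from an initial state to a final one, whose rates are $R_0,\dots,R_{N-1}$. Runs represent exactly the schedules, and $Y$ and $T$ are the sums of the labels $y$ and $\tau$.

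Each segment of a trip consumes at least one unit. A trip without refueling thus has at most $\Delta$ segments and lasts at most $\Delta^2$. Consequently $\eta$ and $\lambda$ take $O(1)$ values, initial states have $j<\Delta$, and a transition increases $j$ by at most $\Delta$.

Runs are therefore paths in an acyclic digraph with $O(NM)$ arcs. The usual unit flow model [14] is a formulation of size $O(NM)$ without integer variables.

### 3.2 Selection constraints

Cut the two-dimensional time space into $K\times K$ tiles. A run meets fewer than $2K$ of them, so it is enough to keep flow variables for $2K$ tiles, provided that each one receives the right data. We do this with a classical monotone routing network (see [15]).

**Lemma 3.1.** Consider $K$ input vectors of length $\rho$, numbered from 0, whose entries are constants or variables in $[0,K]$. There is a system with $O(K\log 2K)$ binary variables and $O(\rho K\log 2K)$ inequalities that defines $2K$ output vectors such that:

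1. in every solution, each output equals some input;
2. for every $\varphi:\{0,\dots,2K-1\}\to\{0,\dots,K-1\}$ with $\varphi(0)=0$ and increments in $\{0,1\}$, the binary variables can be set so that output $g$ equals input $\varphi(g)$ for all $g$.

*Proof.* Take layers $0,\dots,\Lambda=\lceil\log 2K\rceil$, each with a vector at every position $0,\dots,2K-1$. Layer 0 holds the outputs. Position $g$ of layer $\Lambda$ holds input $\min(g,K-1)$.

For $t<\Lambda$, position $g$ of layer $t$ copies position $g$ or position $g-2^t$ of layer $t+1$. The second choice exists only if $g\ge 2^t$. A choice between vectors $w'$ and $w''$ is expressed with one binary variable $\beta$ by the coordinatewise constraints
$$|w-w'|\le K\beta,\qquad |w-w''|\le K(1-\beta).$$
This gives the size and property 1.

For property 2, route output $g$ through position
$$\varphi(g)+2^t\left\lfloor\frac{g-\varphi(g)}{2^t}\right\rfloor$$
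of layer $t$. The route starts at $g$, ends at $\varphi(g)$, and decreases by $0$ or $2^t$ at step $t$. Both summands are nondecreasing in $g$. Hence two routes that meet agree on both summands, and coincide from then on. The required choices are thus compatible. □

### 3.3 Variables and constraints

Fix $1\le K\le M$, and let $\ell=\lceil N/K\rceil$ and $h=\Delta\lceil (M+2)/K\rceil$. For $0\le I,J<K$, *window* $I$ consists of the $\ell$ periods starting at $I\ell$, and *band* $J$ consists of the $h$ indices starting at $Jh$.

**Labels:** For each period $i$ and label $\lambda$ there is a continuous variable $\xi_{i,\lambda}\ge0$. We impose $\sum_\lambda\xi_{i,\lambda}=1$, and $\xi_{i,\lambda}=0$ if the rate of $\lambda$ differs from $R_i$. The variables $Y,z,T$ are set to the corresponding linear functions of $\xi$. For $i\ge N$ we put $\xi_{i,\lambda}=0$.

**Records:** The record of window $I$ contains $I$ and the $O(\ell)$ variables $\xi$ of this window. The record of band $J$ contains $J$ and a constant $0/1$ table with $O(h)$ entries. For $0\le j<h$ and $0\le\delta\le\Delta$, the table tells whether a transition labelled $\lambda$ leads from $(Jh+j,\eta)$ to $(Jh+j+\delta,\eta')$. Two applications of Lemma 3.1 give one window record and one band record to each of $2K$ tiles.

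**Tiles:** A tile is a digraph with nodes $(t,j,\eta)$, where $0\le t\le\ell$ and $0\le j<2h$. For all $t<\ell$, $j<h$, $0\le\delta\le\Delta$ and all $\eta,\eta',\lambda$, it has an arc labelled $\lambda$ from $(t,j,\eta)$ to $(t+1,j+\delta,\eta')$.

Its source is chosen by nonnegative node weights of sum one. The nodes receive distinct binary codes of length $O(\log N)$, and the weighted mean of the codes must equal a vector of binary variables (compare [18]). This puts all the weight on one node. The sink is chosen in the same way.

The tile carries a nonnegative unit flow from its source to its sink, subject to two conditions:

- (a) the flow on an arc is at most the corresponding entry of the received table;
- (b) the total flow on arcs with local time $t$ and label $\lambda$ is at most the received copy of $\xi_{I\ell+t,\lambda}$.

**Synchronization:** The *position* of node $(t,j,\eta)$ is $(I\ell+t,Jh+j,\eta)$, where $I$ and $J$ are read in the received records. The positions of the source and of the sink are linear in the variables. We require each sink to have the same position as the source of the next tile. The first source is an initial state at time 0, and the last sink is a final state at time $N$. These two choices need $O(1)$ binary variables.

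**Theorem 3.2.** Let $\Delta$ be fixed, $2\le M\le N$ and $0\le k\le M$. Every feasible $\Delta$-bounded site has a formulation with at most $k$ integer variables, all binary, and of size $O\big(NM/(1+k/\log N)\big)$.

*Proof.* Consider a solution of the above system. In each tile, the flow is a convex combination of paths from the source to the sink. By (a), these paths consist of true transitions. The time intervals of the tiles partition the $N$ periods.

At a period of its interval, the flow of a tile sums to one over the labels, and so does $\xi$. Hence (b) holds there with equality, and the paths use the correct rates. Choose a path at random in each tile, according to the decomposition, and concatenate these paths. We obtain a random run whose label probabilities are $\xi$. Thus $(Y,z,T)\in\mathcal D$.

Conversely, take a run. Assign to each transition the window of its period and the band of its starting state. Both numbers start at 0 and increase by 0 or 1 at each step. The run therefore splits into at most $2K-1$ pieces on which they are constant. Add empty pieces with the last window and band, so as to have $2K$ pieces. By Lemma 3.1, the tiles can receive the corresponding records, and the run gives a solution. By Lemma 2.1, the system is a formulation.

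It has at most $c_1K\log N$ binary variables, for a constant $c_1\ge1$. Its size is
$$O\big(K\ell h+(\ell+h)K\log 2K\big)=O(NM/K+N\log 2K).$$
If $k\ge c_1\log N$, take $K=\lfloor k/(c_1\log N)\rfloor$. Then $K\le M/\log N$, and the size is $O(NM/K)$. Otherwise, use the linear program of Section 3.1. □

## 4 Description of the hard instances

### 4.1 Encoding two words

Let $u$ and $v$ be words on the alphabet $\{\mathtt a,\mathtt b,\mathtt c\}$, where $u$ is a nonempty subsequence of $v$. An *occurrence* is the characteristic vector of a set of positions of $v$ that spells $u$. Assume
$$M\ge3|u|,\qquad N\ge6|v|+2M.\tag{2}$$

Give the values $16,14,12$ to the letters $\mathtt a,\mathtt b,\mathtt c$. The site $\mathcal S(u,v)$ is a star centred at the plant, defined as follows.

- Station $3l-1$ is at distance $\rho_{3l-1}=\mathrm{val}(u_l)/2$ from the plant, for $l\in[|u|]$. All other stations, including the depot, are at distance $\rho_j=11$.
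- We set $d_j=d_j^*=\epsilon_j=\epsilon_j^*=\rho_j$ and $t_j=e_j=\rho_j+\rho_{j+1}$.
- We set $p=C^{\mathrm{Veh}}=C^{\mathrm{MP}}=H_0=22$ and $E_0=11$.
- We set $R_{6h-2}=\mathrm{val}(v_h)$ for $h\in[|v|]$. All other rates are 22.

This site is 22-bounded. From now on, $x\in\mathbb R^{|v|}$ denotes the part of $z$ given by $x_h=z_{6h-2}$.

**Lemma 4.1.** The site $\mathcal S(u,v)$ is feasible, and the projection of $\mathcal D$ on $x$ is
$$\mathcal D'=\operatorname{conv}\{\text{occurrences}\}+\mathbb R_+^{|v|}.$$
In any formulation of this site, all solutions have $x\in\mathcal D'$, and every occurrence is the $x$-part of a solution.

*Proof.* Put $q_j=2\rho_j\ge12$, and consider a schedule. A leg consumes the same energy with or without refueling, so we may regard the vehicle as passing the plant on every leg.

On leg $j$ it must leave the plant with at least $q_{j+1}\ge12$ units. It arrives there empty if $j=0$, and with at most $22-q_j\le10$ units otherwise. Hence it refuels on every leg.

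Let $P_j$ be the production between refuelings $j-1$ and $j$. Any two rates sum to more than 22, so $P_j$ is zero or the rate of a single period. Let $S_j$ be the total load of the two tanks at refueling $j$. The plant is initially full, so $S_0=22$. For $1\le j\le M$,
$$S_j=S_{j-1}+P_j-q_j,\qquad q_{j+1}\le S_j\le 44-q_j.$$
It follows that $S_{3l}=22$ for $0\le l\le|u|$, and then
$$\sum_{j=3l-2}^{3l}(22-P_j)=22-\mathrm{val}(u_l)\in\{6,8,10\}\qquad(l\in[|u|]).$$
Each summand belongs to $\{0,6,8,10,22\}$, so exactly one is nonzero. Thus the plant is active in a period of rate $\mathrm{val}(u_l)$ between refuelings $3l-3$ and $3l$. Hence $x$ is coordinatewise at least some occurrence.

Conversely, let $h_1<\dots<h_{|u|}$ be the positions of an occurrence. Put
$$(\pi_{3l-2},\pi_{3l-1},\pi_{3l})=(6h_l-4,\,6h_l-2,\,6h_l),$$
and $\pi_j=6|v|+2(j-3|u|)$ for $3|u|<j\le M+1$. These are increasing even numbers between 2 and $N-4$, and $R_{\pi_j}=q_j$.

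Let the plant be active exactly in these periods, and let the vehicle fill its tank on leg $j$ in period $\pi_{j+1}-1$. Each refueling empties the plant, and the last production restores $H_0$. Each trip lasts at most $p$, and a whole period is available for it. The vehicle returns with 11 units. This is a schedule whose vector $x$ is the given occurrence.

Finally, all occurrences have $|u|$ ones, so each is a vertex of $\mathcal D'$. Its preimage is a nonempty face of $\mathcal D$, which contains a vertex. Lemma 2.1 gives the last assertion. □

### 4.2 Non-crossing matchings and valid inequalities

Let $B_1,\dots,B_m$ be subsets of a finite set $\Omega$. Put $D=|\Omega|^2$, and identify $\Omega\times\Omega$ with $[D]$. *Block* $j$ is the word
$$\mathtt a\,\mathtt b^{\beta_1}\,\mathtt a\,\mathtt b^{\beta_2}\cdots\mathtt a\,\mathtt b^{\beta_D}\,\mathtt c,$$
where $\beta$ is the characteristic vector of $B_j\times B_j$.

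Let $u$ be the concatenation of the $m$ blocks. Let $v$ be the concatenation of $n\ge m$ copies of $(\mathtt{ab})^D\mathtt c$, called *slots*. The coordinates of slot $i$ are written $x^{\mathtt a}_{i,l}$, $x^{\mathtt b}_{i,l}$ for $l\in[D]$, and $x^{\mathtt c}_i$. This arrangement is inspired by the alignment gadgets of [1, 5].

An occurrence is *aligned* if every block lies within one slot. The block then uses all the letters $\mathtt a$ and $\mathtt c$ of its slot, and the positions of its letters $\mathtt b$ are forced. Aligned occurrences thus correspond to the non-crossing matchings between slots and blocks, in the sense of [2], that cover all blocks.

For $i\in[n]$ and $A\subseteq\Omega$, define
$$F_{i,A}(x)=\sum_{l\in A\times A}x^{\mathtt b}_{i,l}-2\sum_{\omega\in A}x^{\mathtt b}_{i,(\omega,\omega)}+x^{\mathtt c}_i .$$
This is a homogeneous version of the inequalities used in [8]. At an aligned occurrence,
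$$F_{i,A}(x)=\begin{cases}(|A\cap B_j|-1)^2&\text{if slot $i$ holds block $j$},\\ 0&\text{if slot $i$ is empty.}\end{cases}\tag{3}$$

**Lemma 4.2.** If $x\in\mathcal D'$ is an affine combination of aligned occurrences, then $F_{i,A}(x)\ge0$ for all $i$ and $A$.

*Proof.* The coordinates of $x$ sum to $|u|$, so $x$ is a convex combination of occurrences. Consider
$$\Psi(x)=\sum_{i=1}^n i\Big(Dx_i^{\mathtt c}-\sum_{l=1}^D x^{\mathtt a}_{i,l}\Big).$$
At an occurrence, each letter $\mathtt a$ of $u$ contributes the slot number of the letter $\mathtt c$ ending its block, minus its own slot number. Hence $\Psi\ge0$ at every occurrence, with equality exactly at the aligned ones.

Since $\Psi(x)=0$, the convex combination uses only aligned occurrences, and (3) applies. □

## 5 Structural study

Following Yannakakis [19], we shall show that the inequalities of a formulation must cover the positive values in (3), and that each of them covers few. Integer variables replace the rectangles of his method by nested families. We first prove a counting bound for such families.

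### 5.1 The choice of the sets

Let $M\ge4$, $r=2\lceil\log M\rceil$ and $\Omega=[r]\times[256r]$, so that $D=2^{16}r^4$. The next lemma is the standard unique-neighbour property of random set systems (see [17]).

**Lemma 5.1.** There are sets $B_1,\dots,B_M\subseteq\Omega$ of cardinality $r$ such that any $h\le r$ of them can be ordered so that each has at least $r/2$ elements outside the preceding ones.

*Proof.* Take the graphs of $M$ independent uniform maps $[r]\to[256r]$. Fix $h\le r$ of them and reveal their $hr$ elements one at a time. Each repeats an earlier element with conditional probability at most $1/256$. The probability of at least $hr/4$ repetitions is therefore at most
$$2^{hr}\,256^{-hr/4}=2^{-hr}\le M^{-2h}.$$
As $\sum_{h\ge1}M^hM^{-2h}<1$, there is an outcome in which any $h\le r$ sets cover more than $3hr/4$ elements.

If $U$ elements belong to exactly one of these $h$ sets, their union has at most $U+(hr-U)/2$ elements. Hence $U>hr/2$, and one set has more than $r/2$ elements outside the others. Put it last and apply induction. □

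We fix these sets. Let $\mu$ be the distribution of a random set $A\subseteq\Omega$ containing each element independently with probability $2/(r+2)$. Adding an element to $A$ multiplies $\mu(A)$ by $2/r$. For every $j$,
$$\Pr[A\cap B_j=\emptyset]=(1+2/r)^{-r}\ge\exp(-2)>1/8.\tag{4}$$

The following lemma counts disjoint pairs in the absence of intersections of size one, as Kaibel and Weltge [11] do for rectangles.

**Lemma 5.2.** Let a set $J(A)\subseteq[M]$ be given for each $A\subseteq\Omega$. Assume that these sets are pairwise comparable for inclusion, and that $|A\cap B_j|\ne1$ whenever $j\in J(A)$. Let
$$\nu(A)=|\{j\in J(A):A\cap B_j=\emptyset\}|.$$
Then $\sum_A\mu(A)\nu(A)\le4$.

*Proof.* For each $A$ with $\nu(A)\ge1$, choose $h(A)=\min(\nu(A),r)$ of the indices counted by $\nu(A)$. Order them as $j_1,j_2,\dots$ according to Lemma 5.1, and put
$$Q_l=B_{j_l}\setminus(B_{j_1}\cup\dots\cup B_{j_{l-1}}).$$
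An *extension* of $A$ is obtained by adding to $A$ at most one element of each $Q_l$. The sets $Q_l$ are disjoint from each other and from $A$. The extensions of $A$ therefore have total measure
$$\mu(A)\prod_l\big(1+2|Q_l|/r\big)\ge2^{h(A)}\mu(A).$$
Consequently
$$\sum_A\mu(A)\nu(A)\le\sum_{A'}\mu(A')\sum_{A:\ A'\text{ extends }A}\nu(A)2^{-h(A)}.\tag{5}$$

Suppose that $A'$ extends both $A$ and $\tilde A$, where without loss of generality $J(A)\subseteq J(\tilde A)$. We claim that $\tilde A\subseteq A$. If not, let $l$ be the least index such that $\tilde A$ contains an element added to $A$ from $Q_l$. The set $B_{j_l}$ misses $A$ and all $Q_{l'}$ with $l'>l$. As $\tilde A\subseteq A'$, we get $|\tilde A\cap B_{j_l}|=1$. This contradicts $j_l\in J(\tilde A)$.

For fixed $A'$, the sets $A$ in the inner sum of (5) thus form a chain. They have distinct values of $\delta=|A'\setminus A|$, with $0\le\delta\le h(A)\le r$.

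The terms with $\nu(A)>r$ contribute at most $(r+1)M2^{-r}\le(r+1)2^{-r/2}\le5/4$. Any other term equals $\nu2^{-\nu}$ for some $\nu\ge\max(\delta,1)$, so these terms contribute at most $1/2+\sum_{\delta\ge1}\delta2^{-\delta}=5/2$. The inner sum is therefore less than 4. □

### 5.2 Integer variables

The next lemma handles general integer variables. It is a variant of the classical parity argument (see the midpoint lemma of [13]), in which an extrapolation replaces the midpoint.

**Lemma 5.3.** Consider a mixed integer system whose inequalities have slacks $\sigma_1,\dots,\sigma_s$, and let $L\ge\max(s,1)$ be an integer. Let $\mathcal W$ be a finite set of solutions in which each integer variable has a constant residue modulo $L$.

Let $F$ be an affine function that vanishes at some point of $\mathcal W$ and is nonnegative at every solution in the affine hull of $\mathcal W$. Put
$$\theta_g=\max\{\sigma_g(w):w\in\mathcal W,\ F(w)=0\}.$$
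Then a point $w\in\mathcal W$ satisfies $F(w)>0$ if and only if $\sigma_g(w)>\theta_g$ for some $g$.

*Proof.* Sufficiency follows from the definition of $\theta_g$. Suppose now that $F(w)>0$ and $\sigma_g(w)\le\theta_g$ for all $g$.

Choose zeros $w^1,\dots,w^{L+1}\in\mathcal W$ of $F$, with repetitions allowed, such that $\sigma_g(w^g)=\theta_g$ for $g\le s$. The point
$$\hat w=\frac{w^1+\dots+w^{L+1}-w}{L}$$
is an affine combination of points of $\mathcal W$, so it satisfies the equations. Its integer variables are integral by the congruence assumption. Moreover,
$$\sigma_g(\hat w)\ge\frac{\theta_g-\sigma_g(w)}{L}\ge0\qquad(g\le s).$$
Thus $\hat w$ is a solution with $F(\hat w)=-F(w)/L<0$, a contradiction. □

### 5.3 The lower bound

**Theorem 5.4.** There are absolute constants $c>0$ and $M_0$ with the following property. For all $M\ge M_0$ and $N\ge4M$, there is a feasible 22-bounded site with $M$ stations and $N$ periods such that, for every $k\ge0$, each of its formulations with at most $k$ integer variables has size at least
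$$\frac{c\,NM}{(1+k\log N)\log^8M}.$$

*Proof.* Put $m=\lfloor M/(36D)\rfloor$ and $n=\lfloor N/(36D)\rfloor$. For large $M$ we have $m\ge4$ and $n\ge4m$. Build $u$ and $v$ as in Section 4.2 from the first $m$ sets of Lemma 5.1. Since $|u|\le3Dm$ and $|v|\le3Dn$, condition (2) holds.

Consider a formulation of $\mathcal S(u,v)$ of size $s$, and set
$$L=NM,\qquad K=1+\lceil2k\log L\rceil\le 2+4k\log N.$$
We shall prove that
$$s\ge\frac{nm}{2048K}.\tag{6}$$
This implies the theorem, because $nm\ge NM/(72D)^2$ and $D=O(\log^4M)$. We may assume $s\le L$. In Steps 1 to 4, we also assume $K\le m/2$.

**Step 1. Independent groups.** Put
$$m'=\lfloor m/K\rfloor\ge \frac{m}{2K},\qquad n'=\lfloor n/(2K)\rfloor\ge\max\Big(4,\frac n{4K}\Big).$$
Form $K$ consecutive *groups*, each with $m'$ blocks and $m'+n'+m'$ slots. The middle $n'$ slots of a group are its *test slots*. The remaining $m-Km'$ blocks are placed once and for all in the slots following the last group. There is room for this, since at most $Kn'+2m\le n$ slots are involved.

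A *choice* $X=((i_\kappa,j_\kappa))_{\kappa\in[K]}$ selects a test slot and a block in each group. It defines an aligned occurrence $x^X$ as follows. Block $j_\kappa$ goes to slot $i_\kappa$. The earlier blocks of the group go to slots before its test slots, and the later ones to slots after them. All other test slots are empty.

By Lemma 4.1, we can fix for each $X$ a solution $w^X$ whose $x$-part is $x^X$.

**Step 2. Fixing the residues.** The integer variables have at most $L^k\le2^{K/2}$ residue vectors modulo $L$. Hence some set $\mathcal X$ of at least $2^{-K/2}(n'm')^K$ choices gives the same residues.

We now use the density restoration argument of Göös, Lovett, Meka, Watson and Zuckerman [9]. Let $X$ be uniform in $\mathcal X$, and put $\gamma=2/(n'm')$. Take an inclusionwise maximal set $I\subseteq[K]$ such that some value of the restriction $X_I$ has probability at least $\gamma^{|I|}$. The empty set qualifies, so $I$ exists.

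Any value of $X_I$ has probability at most $2^{K/2}(n'm')^{-|I|}$. Thus $|I|\le K/2$. Restrict $\mathcal X$ to the choices having the selected value on $I$, and call the groups outside $I$ *free*. By maximality, for $X$ uniform in the new set $\mathcal X$,
$$\text{every value of $X$ on $h\ge1$ given free groups has probability less than }\gamma^h.\tag{7}$$

**Step 3. Covering.** Let $i$ be a test slot of a free group $\kappa$. By (7), $\Pr[i_\kappa=i]<m'\gamma\le1/2$. So slot $i$ is empty for some choice in $\mathcal X$, and every $F_{i,A}$ vanishes there.

By Lemmas 4.1 and 4.2, we can apply Lemma 5.3 to $F_{i,A}$ and $\mathcal W=\{w^X:X\in\mathcal X\}$. Denote the resulting thresholds by $\theta_g(i,A)$, and put
$$C_g(i,A)=\{X\in\mathcal X:\sigma_g(w^X)>\theta_g(i,A)\}.$$
These sets have two properties.

- For $X\in\mathcal X$, we have $F_{i,A}(x^X)>0$ exactly when $X\in C_g(i,A)$ for some $g$.
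- For fixed $g$, all the sets $C_g(i,A)$ are pairwise comparable, since they are upper level sets of one function.

Draw $A$ from $\mu$, independently of $X$. If $A\cap B_{j_\kappa}=\emptyset$, then $F_{i_\kappa,A}(x^X)=1$ by (3). There are at least $K/2$ free groups, so (4) gives
$$\frac K{16}\le\sum_{g=1}^s\ \sum_{\kappa\text{ free}}\Pr\big[A\cap B_{j_\kappa}=\emptyset,\ X\in C_g(i_\kappa,A)\big].\tag{8}$$

**Step 4. The contribution of one inequality.** Fix $g$, and let $X^*=((i^*_\kappa,j^*_\kappa))_\kappa$ maximize $\sigma_g(w^X)$ over $\mathcal X$.

Let $i$ be a test slot of a free group $\kappa$ such that $C_g(i,A)$ is nonempty. This set contains $X^*$, and by (3) all its members satisfy $i_\kappa=i$. Hence $i=i^*_\kappa$.

Let $C_\kappa$ be the largest of the sets $C_g(i^*_\kappa,A)$, for $A\subseteq\Omega$. Order the free groups so that $C_{\kappa_1}\supseteq C_{\kappa_2}\supseteq\cdots$. Then every $X\in C_{\kappa_h}$ satisfies
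$$i_{\kappa_l}=i^*_{\kappa_l}\qquad\text{for all }l\le h.$$

For $\kappa=\kappa_h$, let $J(A)$ be the set of values taken by $j_\kappa$ on $C_g(i^*_\kappa,A)$. These sets are pairwise comparable, and (3) shows that $|A\cap B_j|\neq1$ for $j\in J(A)$. Thus Lemma 5.2 applies.

Given $A$, the event in (8) for this group fixes the slots in groups $\kappa_1,\dots,\kappa_h$, and leaves at most $\nu(A)$ values for $j_{\kappa_h}$. By (7), its conditional probability is at most
$$\nu(A)\,(m')^{h-1}\gamma^h=\nu(A)\,\gamma\,(2/n')^{h-1}\le\nu(A)\,\gamma\,2^{1-h}.$$
Average over $A$ and sum over $h$. Inequality $g$ contributes at most $8\gamma=16/(n'm')$ to (8), whatever the number of groups. Therefore
$$s\ge\frac{Kn'm'}{256}\ge\frac{nm}{2048K}.$$

**Step 5. The case $K>m/2$.** Apply the construction of Step 1 with a single group, and place one fixed block in each of the $\lfloor n/2\rfloor$ test slots in turn. This gives solutions $w^i$ whose $x$-parts are linearly independent, as the coordinates $x_i^{\mathtt c}$ of the test slots show.

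Suppose that $s+1<\lfloor n/2\rfloor$. Then there are numbers $\lambda_i$, not all zero, with
$$\sum_i\lambda_i=0,\qquad \sum_i\lambda_i\sigma_g(w^i)=0\quad(g\le s).$$
The vector $\sum_i\lambda_iw^i$ has a nonzero $x$-part, and the linear parts of all constraints vanish on it. Since the system is rational, some integer vector has the same two properties.

Adding a suitable integer multiple of this vector to a solution gives a solution with a negative coordinate of $x$. This contradicts Lemma 4.1. Hence $s\ge\lfloor n/2\rfloor-1\ge n/1024$, which proves (6) in this case too. □

## 6 Conclusion

Fix $\Delta\ge22$, and let $M$ be large and $N\ge4M$. For $0\le k\le M$, Theorems 3.2 and 5.4 show that the worst $\Delta$-bounded sites need $NM/(k+1)$ inequalities with $k$ integer variables, up to factors polylogarithmic in $N$. On bounded data, one can therefore remove all the integer variables of $MILP_{SMEPC}$ and keep its order of size, or reach size $O(N\log N)$ with $M$ binary variables. In the worst case, the two gains cannot be combined beyond this trade-off.

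The lower bound is asymptotic, its constants are large, and its sites use sets obtained by a probabilistic argument. It concerns exact formulations whose constraints do not depend on the costs. It does not bound the running time of a solver, and it does not explain the experiments of [2].

It remains open to close the polylogarithmic gap, and to decide whether much smaller formulations exist when a fixed relative error is accepted.

## References

[1] A. Backurs and P. Indyk, *Edit distance cannot be computed in strongly subquadratic time (unless SETH is false).* Proc. STOC (2015).

[2] F. Bendali, E. Y. Mole Kamga, J. Mailfert, A. Quilliot and H. Toussaint, *A linear formulation for the Synchronous Management of Energy Production and Consumption.*

[3] F. Bendali, E. Mole Kamga, J. Mailfert, A. Quilliot and H. Toussaint, *Synchronizing energy production and vehicle routing.* RAIRO-Oper. Res. 55 (2021) 2141-2163.

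[4] F. Bendali, E. Mole Kamga, J. Mailfert, A. Quilliot and H. Toussaint, *Pipe-lining dynamic programming processes to synchronize both the production and the consumption of energy.* RAIRO-Oper. Res. 55 (2021) 2359-2383.

[5] K. Bringmann and M. Künnemann, *Quadratic conditional lower bounds for string problems and dynamic time warping.* Proc. FOCS (2015).

[6] A. Cevallos, S. Weltge and R. Zenklusen, *Lifting linear extension complexity bounds to the mixed-integer setting.* Proc. SODA (2018), arXiv:1712.02176.

[7] Y. Faenza, G. Muñoz and S. Pokutta, *New limits of treewidth-based tractability in optimization.* arXiv:1807.02551.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization.* J. ACM 62 (2015).

[9] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, *Rectangles are nonnegative juntas.* SIAM J. Comput. 45 (2016).

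[10] R. Hildebrand, R. Weismantel and R. Zenklusen, *Extension complexity lower bounds for mixed-integer extended formulations.* Proc. SODA (2017), arXiv:1611.00707.

[11] V. Kaibel and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially.* Discrete Comput. Geom. 53 (2015).

[12] M. Kwan, L. Sauermann and Y. Zhao, *Extension complexity of low-dimensional polytopes.* arXiv:2006.08836.

[13] M. Lubin, J. P. Vielma and I. Zadik, *Mixed-integer convex representability.* Math. Oper. Res. 47 (2022).

[14] R. K. Martin, R. L. Rardin and B. A. Campbell, *Polyhedral characterization of discrete dynamic programming.* Oper. Res. 38 (1990).

[15] D. Nassimi and S. Sahni, *Data broadcasting in SIMD computers.* IEEE Trans. Comput. C-30 (1981).

[16] J. Schade, M. Sinha and S. Weltge, *Lower bounds on the complexity of mixed-integer programs for stable set and knapsack.* arXiv:2308.16711.

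[17] M. Sipser and D. A. Spielman, *Expander codes.* IEEE Trans. Inform. Theory 42 (1996).

[18] J. P. Vielma and G. L. Nemhauser, *Modeling disjunctive constraints with a logarithmic number of binary variables and constraints.* Math. Program. 128 (2011).

[19] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs.* J. Comput. System Sci. 43 (1991).

[20] *A near-cubic lower bound on the extension complexity of the spanning tree polytope.* arXiv:2612.14834 (2026).
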